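# Width breaks symmetry in convex relaxations of convolutional neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartan and Pilanci relax the training of a one-filter convolutional ReLU net to a linear program with a random objective, which succeeds with probability at most 1/2. We ask what this program does when the net has several filters. We prove that it recovers every identifiable planted net with nonnegative output weights exactly, with probability tending to one as the trained net gets wider, given enough samples. No initial estimate is used. For orthogonal filters, the constant 1/2 becomes a birthday probability. We also locate the phase transition: for filters of size $p$ and rank $s$, it occurs at order $p^{1+s/2}$ samples under every isotropic log-concave input distribution.

**Index Terms:** Convolutional neural networks, convex relaxations, overparameterization, zonoids, phase transitions

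## 1. Introduction

Convolutional layers usually contain many filters, and permuting them does not change the network. This is a basic obstacle to convex training in the original parameter space, since averaging the permuted copies of a solution makes all its filters equal. The randomized relaxation of Bartan and Pilanci [1] has one filter, so the obstacle does not arise there. In this paper, we show that their random objective overcomes it, provided that the trained net has spare filters. One linear program, with an objective drawn independently of the data, then puts each planted filter in its own slot and sets all other slots to zero. We determine how the probability of this event depends on the width and on the number of samples.

### 1.1. Related Work and Contributions

The program of [1] is an instance of the anchored regression of Bahmani and Romberg [2]. Their framework includes sums of ReLUs, but assumes an objective that has constant correlation with a labeled solution. Kim, Bahmani and Lee [3] treat max-linear models, building the objective from an estimate that is already close to every component. That estimate comes from a spectral step and a random search [4]. For phase retrieval, Goldstein and Studer [5] show that a random objective suffices with $O(p^{3/2})$ samples, and [6] finds the exact threshold at constant correlation.

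Exact convex reformulations [7] can recover several planted neurons [8], but they use a block of variables for each activation pattern of the data. Under Gaussian inputs, positive sums of ReLUs can now be learned approximately in fully polynomial time [9, 10]. Those specialized algorithms scale better with the number of filters than the program studied here. Our subject is exact recovery by one convex program, without a Gaussian assumption on the inputs.

We make three contributions.

First, we prove that a data-independent objective recovers every identifiable planted net, including nets with linearly dependent filters (Theorem 1). To our knowledge, this is the first exact recovery guarantee for several filters by a convex program in the original parameters that uses no initial estimate. Polynomial width suffices for two broad classes of nets.

Second, we prove matching upper and lower bounds of order $p^{1+s/2}$ on the number of samples (Theorem 2). This also corrects Theorem 1 of [1]. The limit 1/2 stated there is right, but at any fixed ratio $n/p$ the success probability is exponentially small.

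Third, we show that for Gaussian inputs, projecting the same objective on a spectral estimate of the filter span reduces the number of samples to $O(p)$.

Several ingredients have precedents. Assigning a vector to its best Gaussian direction is the rounding rule of Frieze and Jerrum [11]. The gap between zonotope containment and splitting or merging of generators is known from the comparison of experiments [12]. Vempala [13] uses cones generated by samples to locate a hidden subspace. Our use of Šidák's inequality follows Gluskin [14].

## 2. Relaxations for Multiple Filters

Each input $x_i\in\mathbb R^{kp}$ consists of $k$ disjoint patches $x_{i1},\dots,x_{ik}\in\mathbb R^p$. The inputs are i.i.d. and isotropic log-concave, so they have mean zero and identity covariance. For filters $W=(w_1,\dots,w_m)$, write $f_W(z)=\sum_l(w_l^Tz)_+$. The labels come from a planted net $U=(u_1,\dots,u_K)$:
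$$y_i=\sum_{t=1}^k f_U(x_{it}),\qquad i=1,\dots,n.$$
A nonnegative output weight can be absorbed into each filter, and $k=1$ is the fully connected case.

We discard zero filters and merge positive multiples. We assume that
$$e^Tu_j>0\ \text{ for all } j, \text{ for some unit vector } e. \tag{1}$$
Identifiability requires this. If (1) fails, Gordan's theorem gives $\sum_j t_ju_j=0$ with $t_j\in[0,1)$ not all zero, and the filters $(1-t_j)u_j$ and $-t_ju_j$ together compute $f_U$ as well.

Under (1), no two filters are parallel. Let $L$ be their span, $s=\dim L$, and $\Pi$ the orthogonal projection on $L$. We take $e\in L$ and put $v_j=u_j/|u_j|$.

Fix a width $m\ge K$. Draw $r_1,\dots,r_m\sim\mathcal N(0,I_p)$, independently of each other and of the data, and solve
$$\max_W\ \langle R,W\rangle=\sum_{l=1}^m r_l^Tw_l\quad\text{s.t.}\quad\sum_{t=1}^k f_W(x_{it})\le y_i,\quad i=1,\dots,n. \tag{2}$$
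With one slack variable for each ReLU, this is a linear program. For $m=1$ it is the program of [1].

For an injection $\pi:[K]\to[m]$, let $W^\pi$ have $u_j$ in slot $\pi(j)$ and zero in the remaining *idle* slots. We say that (2) *recovers* $U$ if some $W^\pi$ is its unique maximizer.

### 2.1. Failure of the naive assignment argument

The hyperplanes $u_j^\perp$ cut $L$ into open cones, called *chambers*. Let $J(\mathcal C)$ index the filters that are active on a chamber $\mathcal C$. By (1), there is a chamber $\mathcal C_0$ with $J(\mathcal C_0)=\emptyset$. For a direction $H=(h_1,\dots,h_m)$ and $z\in\mathbb R^p$, define
$$D_{\mathcal C}(H;z)=\sum_{j\in J(\mathcal C)}h_{\pi(j)}^Tz+\sum_{l\text{ idle}}(h_l^Tz)_+ .$$
Write $D(H;z)=D_{\mathcal C}(H;z)$ when $\Pi z\in\mathcal C$. For such $z$ and small $\alpha>0$,
$$f_{W^\pi+\alpha H}(z)=f_U(z)+\alpha D(H;z).$$
Almost surely, every $\Pi x_{it}$ lies in a chamber. By convexity, $W^\pi$ is then the unique maximizer if and only if
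$$\langle R,H\rangle<0\ \text{ for all } H\ne0 \text{ such that } \sum_tD(H;x_{it})\le0 \text{ for all } i. \tag{3}$$

Some directions are feasible for every such data set, namely those in the closed convex cone
$$\mathcal T_\pi=\{H\in L^m: D(H;z)\le0\text{ on every chamber}\}.$$
We say that $R$ *selects* $\pi$ if $\langle R,H\rangle<0$ on $\mathcal T_\pi\setminus\{0\}$, and we put
$$P_m=\mathbb P(R\text{ selects some }\pi).$$
This number depends only on $m$ and the Gram matrix of $U$. By (3), it bounds the recovery probability for every $n$. Section 3 shows that the bound is approached with enough samples.

Let $b_j=\max_l r_l^Tv_j$, and call the maximizing slot the *winner* of filter $j$. Deleting $u_j$, or moving it to another slot, is a direction in $\mathcal T_\pi$. Hence selection requires that each $\pi(j)$ be the winner of $j$ and that $b_j>0$. In particular, the winners must be distinct.

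One might expect this condition to be sufficient, but an example based on [12] shows that it is not. In $\mathbb R^3$, take the planted filters $e_1,e_2,e_3,\mathbf 1$ and the seven objective vectors $1.1e_j$, $0.4\cdot\mathbf 1$ and $\mathbf 1-2e_j$. The winners are distinct, and the best $W^\pi$ has value $4.5$. However, the three filters $\mathbf 1-e_j$ attain the value $6$. They are feasible for all data by Hlawka's inequality,
$$(a+b)_++(a+c)_++(b+c)_+\le a_++b_++c_++(a+b+c)_+ .$$

### 2.2. Overparameterized Convex Relaxation

The following theorem shows that width removes both collisions of winners and competitors of this kind.

**Theorem 1.** *For every planted net satisfying (1), $P_m\to1$ as $m\to\infty$. More precisely:*

*(i) If the filters are linearly independent, $P_m$ is the probability that the winners are distinct and all $b_j>0$. If $|v_i^Tv_j|\le\rho$ for $i\ne j$, where $\rho\in[0,1)$, then*
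$$1-P_m\le K2^{-m}+\binom K2m^{-(1-\rho)/(1+\rho)}.$$
*For orthogonal filters,*
$$P_m=(1-2^{-m})^K\prod_{j=1}^{K-1}\Big(1-\frac jm\Big). \tag{4}$$

*(ii) Suppose that some vector $a$ satisfies $a^Tv_j=1$ for all $j$, and that $v_i^Tv_j<\rho$ for $i\ne j$, where $\rho\in[0,1)$. Then*
$$1-P_m\le\frac{9K^2}{1-\rho}\,m^{-(1-\rho)^2/16}.$$

*(iii) In general, choose $\theta\in(0,1]$ with $e^Tv_j\ge\theta$ for all $j$ and $\sin\angle(v_i,v_j)\ge\theta$ for $i\neq j$. With $\varepsilon=\theta^2/(4000K^2)^2$,*
$$1-P_m\le3K(2/\varepsilon)^{s/2}m^{-\varepsilon/4}.$$

For $K=m=1$, formula (4) is the constant 1/2 of [1]. Part (ii) gives polynomial width for fixed $\rho$ even when $K$ is exponential in $s$. It applies, for instance, to binary templates with equally many ones.

The idea behind (iii) is that many Gaussian vectors approximately fill a ball in $L$. The objective then resembles a multiple of $\sum_l|w_l|=\sqrt{2\pi}\,\mathbb E f_W(g)$, with $g$ standard Gaussian, and the planted net maximizes this under $f_W\le f_U$. Exact recovery requires an exact certificate, which we now construct.

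Call $z\in L$ *simple* if the filters orthogonal to $z$ are linearly independent. Call $F:L\to\mathbb R$ *admissible* if
$$F(w)=\int(w^Tz)_+\,d\mu(z),$$
where $\mu$ is a nonnegative measure with finite first moment, concentrated on simple points. Such an $F$ is the support function of a zonoid.

**Lemma 1.** *Let $F$ be admissible, with $F(u_j)=r_{\pi(j)}^Tu_j$ for all $j$. Assume one of the following:*

*(a) $F(w)\ge\max_l r_l^Tw$ for all $w\in L$ with $e^Tw\ge0$.*

*(b) $F(w)\ge\max_l r_l^Tw$ on $\operatorname{cone}(U)$, and each filter is the only active filter on some chamber.*

*Then $\langle R,H\rangle\le0$ on $\mathcal T_\pi$. Outside a fixed null set of objectives, this implies that $R$ selects $\pi$.*

*Proof.* Let $H\in\mathcal T_\pi$ and $W(\alpha)=W^\pi+\alpha H$. We first check that for small $\alpha>0$, every $w_l(\alpha)$ lies in the set where $F$ is assumed to dominate.

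The cones $\overline{\mathcal C_0}$ and $\operatorname{cone}(U)$ are polar to each other in $L$. Since $D\le0$ on $\mathcal C_0$, every idle $h_l$ lies in $\operatorname{cone}(U)$. Together with (1), this settles case (a).

In case (b), any $z\in\overline{\mathcal C_0}$ with $u_j^Tz=0$ lies in the closure of the chamber with active set $\{j\}$. Hence $h_{\pi(j)}^Tz\le0$. Checking the finitely many generators of $\overline{\mathcal C_0}$ gives $u_j+\alpha h_{\pi(j)}\in\operatorname{cone}(U)$ for small $\alpha$.

In both cases, for small $\alpha\ge0$,
$$\langle R,W(\alpha)\rangle\le\sum_lF(w_l(\alpha))=\int f_{W(\alpha)}(z)\,d\mu(z),$$
with equality at $\alpha=0$. Near a simple point $z$, the filters orthogonal to $z$ take every sign pattern. So the right derivative of $f_{W(\alpha)}(z)$ at zero equals $D_{\mathcal C}(H;z)$ for some chamber with $z\in\overline{\mathcal C}$, and is nonpositive. Dominated convergence gives $\langle R,H\rangle\le0$.

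Finally, the boundary of the polar cone of $\mathcal T_\pi$ is a null set, and interior points of that cone are strictly negative on $\mathcal T_\pi\setminus\{0\}$. ∎

*Proof of Theorem 1.* We replace $r_l$ by $\Pi r_l$ throughout, and let $\pi(j)$ be the winner of $j$.

*Part (i).* Necessity was shown in Section 2.1. For sufficiency, let $z_1,\dots,z_K\in L$ be the basis dual to $v_1,\dots,v_K$, and set $F(w)=\sum_jb_j(z_j^Tw)_+$. This function is admissible and linear on $\operatorname{cone}(U)$, and $F(v_j)=b_j$. So Lemma 1(b) applies.

For orthogonal filters, the variables $r_l^Tv_j$ are i.i.d. The winners are therefore independent, uniform, and independent of the $b_j$. This gives (4).

For the general bound, let $G,G'$ be standard Gaussian vectors with coordinatewise correlation at most $\rho$ in absolute value. Hypercontractivity [15] gives $\mathbb P(G\in E,\,G'\in E)\le\mathbb P(G\in E)^{2/(1+\rho)}$. Take $E$ to be the set where a given coordinate is largest. Two given winners then coincide with probability at most $m\cdot m^{-2/(1+\rho)}$. A union bound completes this part.

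*A tail estimate.* For the other parts we may assume $m\ge2$. Let $0<\varepsilon\le1/2$ and $\Lambda=\sqrt{2(1+\varepsilon)\log m}$. Then
$$\mathbb P\big(\min_jb_j<(1-\varepsilon)\Lambda\big)\le2K\varepsilon^{-1/2}m^{-\varepsilon/2}. \tag{5}$$
To see this, put $t=\sqrt{2(1-\varepsilon)\log m}\ge(1-\varepsilon)\Lambda$. Since $1+t\le\sqrt{3/\varepsilon}\,m^{\varepsilon/2}$, a standard normal variable $N$ satisfies
$$m\,\mathbb P(N\ge t)\ge\frac{me^{-t^2/2}}{\sqrt{2\pi}(1+t)}\ge\frac{\sqrt\varepsilon\,m^{\varepsilon/2}}5 .$$
Now use $\mathbb P(b_j<t)\le\exp(-m\,\mathbb P(N\ge t))$ and $\exp(-x)\le 2/(5x)$.

*Part (ii).* Take $a\in L$ and $\varepsilon=(1-\rho)^2/8$, and divide $R$ by $\Lambda$. By (5) and the Gaussian tail bound,
$$1-\varepsilon\le b_j\le1,\qquad \frac{r_l^T(v_i+v_j)}2\le\sqrt{\frac{1+\rho}2}\le1-\frac{1-\rho}4 \tag{6}$$
for all $l$ and $i\ne j$, except with probability $K^2m^{-\varepsilon}+2K\varepsilon^{-1/2}m^{-\varepsilon/2}$. This is at most the claimed bound. Under (6), the winners are distinct. Define
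$$F(w)=(1-\varepsilon)(a^Tw)_++\sum_j\lambda_j\big((v_j-\rho a)^Tw\big)_+,\qquad\lambda_j=\frac{b_j-1+\varepsilon}{1-\rho}.$$
The point $a$ lies in a chamber, and $v_j-\rho a$ lies in the chamber with active set $\{j\}$. So $F$ is admissible and $F(v_j)=b_j$.

Fix $l$, and let $j$ maximize $r_l^Tv_j$. The linear function $\ell(w)=(1-\varepsilon)a^Tw+\lambda_j(v_j-\rho a)^Tw$ is at most $F$, and $\ell(v_j)=b_j\ge r_l^Tv_j$. For $i\ne j$, (6) gives
$$\ell(v_i)\ge1-\varepsilon-\varepsilon\frac{1+\rho}{1-\rho}=1-\frac{1-\rho}4\ge r_l^Tv_i .$$
Thus $F(w)\ge r_l^Tw$ on $\operatorname{cone}(U)$, and Lemma 1(b) applies.

*Part (iii).* Put $\tau=\theta/(100K)$ and $\eta=\tau/(2K)$, so that $\varepsilon=\eta^2/400$. The chi-squared moment generating function gives
$$\mathbb P(\max_l|r_l|>\Lambda)\le m(2/\varepsilon)^{s/2}\exp\big(-(1-\varepsilon/2)\Lambda^2/2\big)\le(2/\varepsilon)^{s/2}m^{-\varepsilon/4}.$$
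With (5), we have $|r_l|\le\Lambda$ and $b_j\ge(1-\varepsilon)\Lambda$ for all $l,j$, except with the claimed probability. The sine of the angle is a metric on lines. A common winner for two filters would therefore imply $\theta\le2\sqrt{2\varepsilon}$, which is false. So the winners are distinct. Rescale $R$ so that
$$|r_l|\le B:=1-\eta\tau,\qquad B-\varepsilon\le b_j\le B .$$

We construct $F$ by making a small conical dent in the Euclidean norm at each filter. Let $a_j(w)$ be the distance from $w$ to the line $\mathbb Rv_j$, and set
$$\psi_j(w)=\sqrt{a_j(w)^2+\tau^2(v_j^Tw)^2}-a_j(w),\qquad F(w)=|w|-\sum_j\eta_j\psi_j(w).$$
On unit vectors, $\psi_j=\phi(a_j)$, where $\phi(a)=\sqrt{\tau^2+(1-\tau^2)a^2}-a$. On $[0,1]$, the function $\phi$ is nonnegative, convex and decreasing, and
$$\phi(0)=\tau,\qquad\phi(a)\le\frac{\tau^2}{2a},\qquad\tau-\phi(a)\ge\tfrac12\min(a,\tau). \tag{7}$$

*Choice of the coefficients.* The equations $F(v_i)=b_i$ read $\sum_jM_{ij}\eta_j=(1-b_i)/\tau$, with $M_{ij}=\psi_j(v_i)/\tau$. The right-hand sides lie in $[\eta,1.1\eta]$. By (7), $\|M-I\|_{\infty\to\infty}\le K\tau/(2\theta)=1/200$. The Neumann series gives a solution with all $\eta_j\in[\eta/2,2\eta]$.

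*Admissibility.* Let $\gamma$ be the standard Gaussian measure on $L$. Let $\gamma_{j,t}$ be the same measure with the variance along $v_j$ changed to $t^2$. Then $F$ is represented by
$$\mu=\sqrt{2\pi}\Big(\gamma-\sum_j\eta_j\gamma_{j,\tau}+\sum_j\eta_j\gamma_{j,0}\Big).$$
This measure is nonnegative, because $\gamma_{j,\tau}\le\gamma/\tau$ and $\sum_j\eta_j\le\tau$. Under $\gamma_{j,0}$, almost every point is orthogonal to $u_j$ and to no other filter. So $\mu$ is concentrated on simple points.

*Domination.* Let $w\in L$ be a unit vector with $e^Tw\ge0$. Choose $j$ to minimize $a=a_j(w)$. For $i\ne j$, the numbers $a_i(w)$ and $a_i(v_j)$ lie in $[\theta/2,1]$ and differ by at most $a$. On this interval $\phi\le\tau^2/\theta$, and convexity gives $|\phi'|\le\phi(\theta/4)/(\theta/4)\le8\tau^2/\theta^2$. Hence
$$|\psi_i(w)-\psi_i(v_j)|\le\frac{\min(a,\tau)}{100K}.$$
Combining this with (7), we obtain
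$$F(w)\ge b_j+\Big(\frac\eta4-\frac\eta{50}\Big)\min(a,\tau)\ge b_j+\frac\eta8\min(a,\tau). \tag{8}$$

If $a\ge\eta/50$, then $F(w)\ge b_j+\varepsilon\ge B\ge r_l^Tw$ for all $l$.

Suppose instead that $a<\eta/50$. Then $|v_j^Tw|\ge1/2$. A negative sign would give $e^Tw\le-\theta/2+a<0$, so $v_j^Tw\ge1/2$. Put $\xi=b_j-r_l^Tv_j\ge0$. The component of $r_l$ orthogonal to $v_j$ has squared norm at most $B^2-(r_l^Tv_j)^2\le2(\varepsilon+\xi)$. Therefore
$$r_l^Tw\le b_j-\frac\xi2+a\sqrt{2\xi}+a\sqrt{2\varepsilon}\le b_j+a\big(a+\sqrt{2\varepsilon}\big)\le b_j+\frac{\eta a}8 .$$
By (8), this is at most $F(w)$. Lemma 1(a) completes the proof. ∎

## 3. Convolutional Nets and Finite Samples

We now let the filter size grow. In this section, constants may depend on $k$, $m$ and the Gram matrix of $U$. They do not depend on $p$ or on the input distribution.

**Theorem 2.** *For every $\delta>0$, there are constants $A$ and $p_0$ such that for $p\ge p_0$:*

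*(a) If $n\ge Ap^{1+s/2}$, the recovery probability lies in $[P_m-\delta,\,P_m]$.*

*(b) If $n\le p^{1+s/2}/A$, the recovery probability is at most $\delta$.*

*Moreover, for every $n$, the probability that some $W^\pi$ is a maximizer of (2) is at most*
$$C\exp\big(-cp\,(p/n)^{2/s}\big)+C\exp(-cp)+\mathbb P\big(\max_{i,t}|x_{it}|>C_1\sqrt p\big). \tag{9}$$

The width thus sets the height of the transition, and the rank sets its exponent. For Gaussian inputs and fixed $n/p$, all three terms of (9) are exponentially small in $p$. In that regime, independent restarts need exponentially many trials.

We use two facts about isotropic log-concave laws, a class closed under taking marginals. In dimension $q$, the density is bounded above everywhere, and bounded below on the ball of radius $1/9$, by positive constants depending only on $q$ [16, Theorem 5.14]. In dimension $p$, $\mathbb P(|x|>C_1\sqrt p)\le\exp(-\sqrt p)$ for an absolute constant $C_1\ge2$ [17].

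Call sample $i$ *$\mathcal C$-pure* if $\Pi x_{i1}\in\mathcal C$ and $\Pi x_{it}\in\mathcal C_0$ for all $t\ge2$. We write $h'=\Pi h$ and $h''=h-\Pi h$, and assume $p>s$.

**Lemma 2.** *For each unit vector $z$ in a chamber $\mathcal C$, there is a constant $A_z$ with the following property. Let $T\ge1$ and $n\ge A_zpT^s$. With probability at least $1-2\exp(-p)$, the cone generated by the first patches of the $\mathcal C$-pure samples contains $z+v$ for all $v\perp L$ with $|v|\le T$.*

*Proof.* Choose $\beta\le1$ such that the ball of radius $\beta$ about $z$ in $L$ lies in $\mathcal C$, and put $a=1/(9\sqrt{k+7})$. Let $\Omega$ be the event that an input $x=(x_1,\dots,x_k)$ is $\mathcal C$-pure and satisfies $|x_1'|\le2a/T$. The upper density bound gives $\mathbb P(\Omega)\le CT^{-s}$.

Consider any $h$ with
$$z^Th'+T|h''|>0. \tag{10}$$
Write $h''=|h''|\omega$ with a unit vector $\omega\perp L$. Consider the inputs for which

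- $x_1'=(a/T)(z+\xi)$ for some $\xi\in L$ with $|\xi|<\beta$ and $\xi^Th'\ge0$;
- $a\le\omega^Tx_1\le2a$;
- $x_t'\in\mathcal C_0$ and $|x_t'|\le a$ for all $t\ge2$.

These inputs lie in $\Omega$ and satisfy $h^Tx_1\ge(a/T)(z^Th'+T|h''|)>0$. The conditions involve a marginal of dimension $ks+1$. They describe a subset of the ball of radius $1/9$ with volume at least $cT^{-s}$. Hence, uniformly in $h$,
$$\mathbb P(\Omega)\ge c'T^{-s},\qquad\mathbb P(h^Tx_1>0\mid\Omega)\ge c'.$$

For large $A_z$, Chernoff's bound shows that at least $c'A_zp/2$ samples fall in $\Omega$, except with probability $\exp(-p)$. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$. By the $\varepsilon$-net theorem [18], $O_{c'}(p)$ i.i.d. points meet every such halfspace of probability at least $c'$, except with probability $\exp(-p)$. We apply this to the law conditioned on $\Omega$.

Every $h$ satisfying (10) is then positive on the first patch of some $\mathcal C$-pure sample. Since $h^T(z+v)>0$ implies (10), Farkas' lemma gives the claim. ∎

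*Proof of Theorem 2(a).* The upper bound was shown in Section 2.1. Put $\|H\|=\sum_l|h_l|$. Identify $L$ with $\mathbb R^s$, and fix a sequence $z_1,z_2,\dots$ of unit vectors that lie in chambers and are dense in the sphere. Let $E_q$ be the event that, for some $\pi$,
$$\langle R,H\rangle\le-\|H\|/q\quad\text{for all }H\in L^m\text{ with }D(H;z_1),\dots,D(H;z_q)\le0. \tag{11}$$
These events increase with $q$. If $R$ selects $\pi$, then (11) holds for some $q$. Otherwise, counterexamples of norm one would have a limit point $H\in\mathcal T_\pi$ with $\langle R,H\rangle\ge0$. We can therefore fix $q$, independently of $p$, such that $\mathbb P(E_q)\ge P_m-\delta/2$ and every chamber contains one of $z_1,\dots,z_q$.

Suppose that (11) holds, and that the conclusion of Lemma 2 holds at these $q$ points. Let $H$ be a feasible direction as in (3). Since $D_{\mathcal C_0}\ge0$, each $\mathcal C$-pure sample satisfies $D_{\mathcal C}(H;x_{i1})\le0$. The function $D_{\mathcal C}(H;\cdot)$ is sublinear, so
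$$D(H;z_\nu+v)\le0\qquad(\nu\le q,\ v\perp L,\ |v|\le T). \tag{12}$$
Taking $v=0$ shows that (11) applies to $H'$.

We next bound $H''$. In $\mathcal C_0$, (12) gives $T|h_l''|\le|h_l'|$ for each idle slot. In any chamber, dropping the nonnegative idle terms gives
$$T\Big|\sum_{j\in J(\mathcal C)}h_{\pi(j)}''\Big|\le\|H'\|.$$
The hyperplanes $u_j^\perp$ are distinct, so for each $j$ there are two chambers whose active sets differ only in $j$. Subtracting their sums gives $T|h_{\pi(j)}''|\le2\|H'\|$. Altogether,
$$T\|H''\|\le(2K+1)\|H'\|.$$
In particular, $H\ne0$ implies $H'\ne0$. For any objective $\tilde R$, we conclude that
$$\langle\tilde R,H\rangle\le\Big(-\frac1q+\max_l|\tilde r_l'-r_l'|+\frac{2K+1}T\max_l|\tilde r_l''|\Big)\|H'\|. \tag{13}$$

Take $\tilde R=R$ and $T=4q(2K+1)\sqrt p$. Lemma 2 then requires $O(p^{1+s/2})$ samples. With probability tending to one, $\max_l|r_l|\le2\sqrt p$, and the bracket in (13) is negative. This verifies (3). ∎

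*Proof of Theorem 2(b) and (9).* We find a feasible net with one nonzero filter that has a larger objective value than every $W^\pi$. Let $\bar u=\frac12\sum_ju_j$. Since the filters span $L$, there is a constant $a>0$ such that
$$f_U(z)=\bar u^Tz+\tfrac12\sum_j|u_j^Tz|\ge\bar u^Tz+a|z'|.$$
Also $f_U\ge0$. Hence $(\bar u+v,0,\dots,0)$ is feasible for every $v$ in
$$Q=\{v\in\mathbb R^p:|v^Tx_{it}|\le a|x_{it}'|\text{ for all }i,t\}.$$

Let $\gamma_p$ be the standard Gaussian measure on $\mathbb R^p$, and put $\Psi(t)=\mathbb P(|N|\le t)$. For $\lambda>0$, set $\sigma=a\lambda/(C_1\sqrt p)$. By Šidák's inequality [19], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So if all $|x_{it}|\le C_1\sqrt p$, then
$$\gamma_p(Q/\sigma)\ge\prod_{i,t}\Psi(|x_{it}'|/\lambda).$$
The upper density bound gives
$$\mathbb E\,\Psi(|x_{it}'|/\lambda)^{-1/2}\le1+C\lambda^s\int_{\mathbb R^s}\big(\Psi(|z|)^{-1/2}-1\big)\,dz=1+C_2\lambda^s .$$
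The integral is finite because its integrand is $O(|z|^{-1/2})$ at zero and has Gaussian decay.

Choose $\lambda^s=p/(128kC_2n)$. For each fixed $t$, independence of the samples and Markov's inequality give
$$\mathbb P\Big(\prod_i\Psi(|x_{it}'|/\lambda)<\exp\big(-\tfrac p{32k}\big)\Big)\le\exp\Big(C_2n\lambda^s-\frac p{64k}\Big)=\exp\Big(-\frac p{128k}\Big).$$
Outside these events, $\gamma_p(Q/\sigma)\ge\exp(-p/32)$.

Gaussian concentration [20] states that $\gamma_p(E)\,\gamma_p\{\operatorname{dist}(\cdot,E)\ge t\}\le\exp(-t^2/4)$. The vector $r_1$ is independent of $Q$. So, except with probability $\exp(-p/32)$, it lies within distance $\sqrt p/2$ of $Q/\sigma$. Also $|r_1|\ge\frac34\sqrt p$, except with probability $\exp(-cp)$. Some $v\in Q$ then satisfies
$$r_1^Tv\ge\sigma|r_1|\big(|r_1|-\sqrt p/2\big)\ge\tfrac3{16}\sigma p=c\sqrt p\,(p/n)^{1/s}.$$

On the other hand, $|r_1^T\bar u|$ and every $\langle R,W^\pi\rangle$ are at most $\max_l|r_l'|\sum_j|u_j|$. So $W^\pi$ can be a maximizer only if $\max_l|r_l'|\ge c'\sqrt p\,(p/n)^{1/s}$. The $r_l'$ are standard Gaussian vectors in dimension $s$, which proves (9).

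For $n\le p^{1+s/2}/A$, the first term of (9) is at most $C\exp(-cA^{2/s})$, and the other two tend to zero. This proves (b). ∎

### 3.1. Overlapping patches

Let $x_{it}=S_tx_i$, where each $S_t$ selects $p$ coordinates of an isotropic log-concave input. Theorem 2 remains true if, for a fixed $\kappa>0$,
$$\Big|\sum_tS_t^Tw_t\Big|^2\ge\kappa\sum_t|w_t|^2\quad\text{for all }w_1\in\mathbb R^p,\ w_2,\dots,w_k\in L .$$
Indeed, disjointness was used only for the marginal of dimension $ks+1$ in Lemma 2. Its covariance now lies between $\kappa I$ and $kI$, so its density is bounded below on the ball of radius $\sqrt\kappa/9$. It suffices to multiply $a$ by $\sqrt\kappa$ in that proof.

For a one-dimensional convolution with stride $\Delta$, the condition holds whenever the last $\Delta$ coordinates of each $w\in L$ carry a fixed fraction of its norm. The last $\Delta$ coordinates of the sum then control $w_k$, and we subtract its contribution and continue by induction.

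### 3.2. A linear number of samples

The factor $p^{s/2}$ comes from the part of the objective orthogonal to $L$. For standard Gaussian inputs and disjoint patches, a spectral step of the usual kind [2, 4] removes it. Let $\hat\Pi$ project on the top $s$ eigenvectors of
$$\hat M=\frac1n\sum_i\min(y_i,Y)\,(x_{i1}x_{i1}^T-I).$$

**Corollary.** *Fix $\delta>0$ and a sufficiently large constant $Y$. There is a constant $A$ such that, for large $p$ and $n\ge Ap$, program (2) with objective vectors $\hat\Pi r_l$ recovers $U$ with probability at least $P_m-\delta$.*

*Proof.* The matrix $\mathbb E\hat M$ vanishes on $L^\perp$. As $Y\to\infty$, it tends to $(2\pi)^{-1/2}\sum_j|u_j|v_jv_j^T$, so it is positive definite on $L$ for large $Y$. Bernstein's inequality on a net of the sphere gives $\|\hat M-\mathbb E\hat M\|_{\rm op}\le CY\sqrt{p/n}$ with probability at least $1-2\exp(-p)$. The Davis–Kahan theorem then gives $\|\hat\Pi-\Pi\|_F\le C'/\sqrt A$; see [21] for both tools.

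Since $R$ is independent of the data, $\mathbb E_R|(\hat\Pi-\Pi)r_l|^2=\|\hat\Pi-\Pi\|_F^2$. For large $A$ and $p$, it follows that
$$\max_l|(\hat\Pi-\Pi)r_l|<\frac1{(2K+2)q}$$
with probability at least $1-\delta/4$. Now apply (13) with $T=1$ and $\tilde r_l=\hat\Pi r_l$. That inequality holds for all objectives at once, so the data may be reused. ∎

## 4. Numerical Results

Table 1 lists limiting success probabilities for orthogonal filters. The entries are evaluations of formula (4), not simulations.

**Table 1.** Values of $P_m$ for $K$ orthogonal filters.

| $K$ | $m=K$ | $m=K^2$ | $m=10K^2$ |
|---|---|---|---|
| 1 | 0.500 | 0.500 | 0.999 |
| 2 | 0.281 | 0.659 | 0.975 |
| 5 | 0.033 | 0.653 | 0.961 |
| 10 | 0.00036 | 0.628 | 0.956 |

Without spare filters, the probability is at most $K!/K^K$ for any number of samples. If $K\to\infty$ and $m/K^2\to c\in(0,\infty)$, then $P_m\to\exp(-1/(2c))$. Width of order $K^2$ is therefore necessary and sufficient for a constant limiting success probability.

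## 5. Conclusion

We showed that a random linear objective breaks the permutation symmetry of a convolutional ReLU layer. With enough spare filters, one linear program recovers every identifiable planted net with nonnegative output weights. It does so at a sample size of order $p^{1+s/2}$, and this order cannot be improved for that program. Our results assume noiseless labels, and the constant $A$ comes from a compactness argument and is not explicit. It remains open whether polynomial width suffices for all nets with a fixed separation $\theta$.
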